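# Instance-Optimal Online Planning with Selective Lookahead

Claude

*Autonomous unpublished manuscript*

## Abstract

An online planner starts from an optimistic value function and tightens it by looking ahead. In deterministic problems, A\* does this with the fewest possible expansions on every instance. In stochastic problems, both Real Time Dynamic Programming (RTDP) and fixed-depth lookahead can be exponentially slower than a planner tailored to the instance. We devise a planner, Selective Lookahead (SL), whose cost is within a polynomial of that of every sound planner on every stochastic tree. If some planner proves the bound $V^*\le v$ with $n$ queries to an exact model, then SL proves $V^*\le v+\epsilon H$ in time $(nH/\epsilon)^{O(\log(1/\epsilon))}$, where $H$ is the horizon. SL uses only a simulator and needs no assumption on the number of successor states or on action gaps. We also derive a single policy that competes with all lookahead trees of a given size. Finally, we settle the same question for MDPs whose paths merge. There, RTDP is within a factor $O(H/\epsilon)$ of every planner that never errs, but no planner is within a polynomial of all bounded-error planners.

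## 1 Introduction

Online planning is useful when a small part of a Markov decision process (MDP) determines its value. RTDP [3] looks for this part by following an optimistic value function along sampled trajectories. Efroni, Ghavamzadeh and Mannor [9] combined RTDP with $h$-step lookahead and proved that its regret bound improves by a factor $h$. They left open how else the lookahead could be computed, whether sampling could replace its exact expectations, and how RTDP compares with Monte Carlo tree search. Their bounds scale with the size of the state space, or of an abstraction of it, and so do not show that the planner finds the part that matters.

For deterministic problems such a guarantee is classical. Dechter and Pearl [8] showed that, up to ties, every sound algorithm must expand the nodes that A\* expands. Much less is known under stochastic transitions. Sparse sampling [19] and multilevel methods [4] are independent of the number of states, but exponential in the horizon. UCT [20] can be slower still [7]. Optimistic and elimination planners [5, 12, 15, 16, 22] adapt to the instance, with bounds that grow with the number of successor states or depend on action gaps. Goldberg and Chen [11] obtained a polynomial cost at fixed accuracy for optimal stopping, where the shape of the search tree is known. To the best of our knowledge, no planner for stochastic problems has been shown to compete with all others, instance by instance.

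In this paper we give such a planner. Section 3 shows that every sound planner implicitly contains a small lookahead tree, where size counts branching over actions and averages over chance outcomes. Section 4 shows that RTDP competes with all planners that never err, and that it can be exponentially slower than a planner that samples. Section 5 contains the main result: SL matches every lookahead tree of a given size without knowing its shape. Section 6 turns this into a policy and shows that the comparison with all planners cannot extend beyond trees.

SL is a randomized relative of the singular extensions used in chess programs [2]. A step consumes no search depth when shallower searches agree on the action. We show that, with a suitable rule of this kind, depth $O(\log n)$ is enough to match every tree of size $n$ up to a fixed accuracy.

## 2 Preliminaries

**Finite Horizon MDPs.** An *instance* has a countable state space divided into layers $1,\dots,H+1$, an initial state $s_1$, and $A\ge2$ actions. Action $a$ at state $s$ yields reward $r(s,a)\in[0,1]$ and a state of the next layer drawn from $p(\cdot|s,a)$. We write $p_{s,a}V$ for the expectation of $V$ under this law, and $TV(s)=\max_a\{r(s,a)+p_{s,a}V\}$. The optimal value is $V^*$.

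A function $V$ is *consistent* if it vanishes on the last layer and $TV\le V$. This implies $V\ge V^*$. Each instance includes a consistent function $\bar V$ with $\bar V\le H+1-t$ on layer $t$. The usual initialization $\bar V=H+1-t$ is an example. We let $B\in[1,H]$ be a known bound on $\bar V-V^*$; one may always take $B=H$.

An instance is a *tree* if each state is reached by exactly one history. Every MDP can be unrolled into a tree, which is how tree-search methods view it.

**Planners.** A planner is given $s_1$ and $\bar V(s_1)$, and may query any action at any state it has seen. A *simulator query* returns $r(s,a)$, a sample $s'\sim p(\cdot|s,a)$ and $\bar V(s')$. A *model query* returns $r(s,a)$, the whole law $p(\cdot|s,a)$ and $\bar V$ on its support. Competing planners may use model queries and unlimited computation.

A planner outputs a number $\hat U$. It is *sound* if $\Pr(\hat U<V^*(s_1))\le1/3$ on every instance, and *error-free* if this probability is always zero. It *certifies $v$ with $n$ queries* on an instance if, with probability at least $2/3$, it stops within $n$ queries and outputs $\hat U\le v$. A competitor may be designed for one particular instance, provided it is sound on all of them. Throughout, $n\ge A$.

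**Lookahead Trees.** A *lookahead tree* $R$ is a set of nonterminal states of the unrolled MDP that is closed under taking ancestors. Set $U_R=\bar V$ and $N_R=1$ outside $R$. On $R$, set
$$U_R(s)=TU_R(s),\qquad N_R(s)=\sum_a p_{s,a}N_R .$$
Then $V^*\le U_R\le\bar V$.

The *size* of $R$ is $|R|:=N_R(s_1)$. It is the expected number of leaves obtained by drawing one successor for each action, as in a trajectory tree [18]. Let $w(s)$ be the product of the transition probabilities on the path to $s$. Since an expansion replaces one leaf by $A$ leaves,
$$|R|=1+(A-1)\sum_{s\in R}w(s).\tag{1}$$
For $h$-step lookahead, $U_R(s_1)=T^h\bar V(s_1)$ and $|R|=A^h$. In general, a tree of small size may contain infinitely many states, and its shape may depend on every chance outcome.

## 3 Lookahead Trees of Sound Planners

The following lemma reduces the comparison with arbitrary planners to a comparison with lookahead trees. It is a fractional certificate argument of the kind used in query complexity [1, 14]. The proof is in Appendix A.

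**Lemma 1.** *Suppose a sound planner certifies $v$ with $n$ queries on a tree instance. Then some lookahead tree $R$ has $|R|\le5n$ and $U_R(s_1)\le v$.*

The tree consists of the states at which every action is queried with probability at least $w(s)/4$. Two difficulties remain. This tree is unknown, and even if it were known, $U_R(s_1)$ would involve up to $H$ nested expectations and maxima.

## 4 Real-Time Dynamic Programming

RTDP starts from $\bar V^0=\bar V$. In episode $k$ it follows the policy that is greedy for $\bar V^{k-1}$, starting at $s_1$, and sets $\bar V^k(s)=T\bar V^{k-1}(s)$ at the visited states. Restricting the potential argument of [9, 10] to the states expanded by a competitor gives the next result (proof in Appendix A).

**Proposition 2 (RTDP and Error-Free Planners).** *Let $\epsilon\in(0,1]$. On any instance, if an error-free planner certifies $v$ with $n$ queries, then RTDP certifies $v+\epsilon H$ with $O(nH/\epsilon)$ model queries.*

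RTDP is itself error-free, and this has a price. Consider a tree with two actions, zero rewards and even $H$. Live states have $\bar V=H/2$ and dead states have $\bar V=0$. At a live state, the first action tosses a fair coin between two new live states, and the second leads to a dead state. In layer $H/2$, both actions lead to dead states.

To certify $H/4$, an error-free planner must expand half of the $2^{H/2-1}$ live states in layer $H/2$, since any unexpanded one could be worth $H/2$. Yet the live states form a lookahead tree of size $H/2+1$ and value $0$.

## 5 Planning with Selective Lookahead

We first reduce to two actions. In the unrolled MDP, replace each decision by a binary tree with $A$ leaves and depth $\lceil\log_2A\rceil$. Inner edges are deterministic and have zero reward. The last edge carries the reward and transition of the chosen action. Each new state copies $\bar V$ from the state where its decision began, so $\bar V$ remains consistent. All paths now have length at most $D=H\lceil\log_2A\rceil$. Let $d(s)$ be $D$ minus the depth of $s$.

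### 5.1 The Selective Backup

A *profile* is a function $X(\beta)=\int_0^\beta x(b)\,db$, where $x:\mathbb R\to[0,1]$ is measurable and vanishes for $b\le0$. The *level* $\beta$ serves both as a search depth and as an inverse temperature.

A *coin* for $X$ takes a level $b$ and, using fresh randomness, shows heads with probability $x(b)$. It has *price* $K$ if its expected running time is at most $Ke^{4b}$ for every $b>0$. Flips at levels $b\le0$ count as tails and are not executed. A flip at a uniform level in $[0,\beta]$ has mean $X(\beta)/\beta$.

Given profiles $X_1,X_2$ and a sign $\sigma\in\{+,-\}$, let
$$\pi_i(\beta)=\frac{e^{\sigma X_i(\beta)}}{e^{\sigma X_1(\beta)}+e^{\sigma X_2(\beta)}},\qquad \Psi_\sigma(\beta)=\sigma\ln\frac{e^{\sigma X_1(\beta)}+e^{\sigma X_2(\beta)}}{2}.$$
The function $\Psi_\sigma$ is the soft backup of entropy-regularized planning [13]. With $\beta'=\beta-\frac12$, we replace it by the *selective backup*
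$$G_\sigma[X_1,X_2](\beta)=\Psi_\sigma(\beta')+\sum_{i=1}^2\pi_i(\beta')^2\big(X_i(\beta)-X_i(\beta')\big).\tag{2}$$
Algorithms 1 and 2 sample it exactly. In them, $i^+=i$ and $i^-=3-i$. Both are Bernoulli factories [17]. The branching recursion in Algorithm 1 follows the idea of the ancestral selection graph [21].

> **Algorithm 1: Pick$(\beta)$**
> 1. Let $b=\beta-E$, where $E$ is exponential with mean $1$. If $b\le0$, return a uniform element of $\{1,2\}$.
> 2. Draw $i$ and $j$ by two calls to Pick$(b)$. If $i=j$, return $i$.
> 3. Flip $X_i$ at level $b$. Return $i^\sigma$ on heads and $j^\sigma$ on tails.

> **Algorithm 2: Flip$(\beta)$**
> 1. Draw $i$ and $j$ by two calls to Pick$(\beta')$. If $i=j$, return a flip of $X_i$ at level $\beta$.
> 2. Draw $k$ by Pick$(\beta')$ and flip $X_k$ at a uniform level in $[\beta',\beta]$. On heads let $l=k^\sigma$. On tails let $l$ be uniform in $\{1,2\}$.
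> 3. Return a flip of $X_l$ at level $\beta'$.

**Lemma 3 (Selective Backup).** *$G_\sigma[X_1,X_2]$ is a profile and Algorithm 2 is a coin for it. If both input coins have price $K$, this coin has price $K+O(1)$.*

The price grows additively, so backups can be composed to any depth. Auxiliary flips occur only when two draws disagree. A disagreement in step 1 of Flip also lowers the level of the main flip, and the expected saving pays for all the auxiliary flips.

Now suppose each pair $(s,a)$ has a *cost coin*, which shows heads with probability $c(s,a)$ in expected time at most $\Gamma\ge1$. Set $L_s=0$ at terminal states. At other states define, for $\beta\ge0$,
$$L_{s,a}(\beta)=\beta c(s,a)+(1-c(s,a))\,p_{s,a}L(\beta),\qquad L_s=G_+\big[0,\;G_-[L_{s,1},L_{s,2}]\big].\tag{3}$$
To flip $L_{s,a}$, toss the cost coin. On heads, return heads. On tails, sample $s'$ and return a flip of $L_{s'}$ at the same level. In (3), the inner backup prefers the cheaper action. The outer backup ends the search where looking further reveals no cost.

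**Lemma 4 (Soft Bellman Inequalities).** *The coins of $L_s$ and $L_{s,a}$ have price $O(D\Gamma)$. At every nonterminal state and every level,*
$$-3\ln\sum_a e^{-L_{s,a}/3}\;\le\;L_s\;\le\;\ln\Big(\tfrac12+\min_a e^{L_{s,a}}\Big).$$

Lemmas 3 and 4 are proved in Appendix B.

### 5.2 The Planner

SL works in rounds. Each round uses the Bellman residuals of the current optimistic value as costs. Given $n$ and $\epsilon$, set
$$I=\lceil\log_2(4/\epsilon)\rceil,\qquad \Delta_i=8B\,2^{-i},\qquad \bar N=10n/\epsilon,$$
$$\beta=32\big(3\ln\bar N+\ln(D+1)\big),\qquad \kappa=\frac1{128D},\qquad m=\Big\lceil\Big(\frac{33H}{\kappa\epsilon}\Big)^2\Big\rceil .$$
Let $U_0=\bar V$. For $0\le i<I$, let $c_i$ be the heads probability of the procedure Cost$_i$ below, and let $L^i$ be defined by (3) with $c=c_i$. Put
$$u_i(s)=\Big(\frac{L^i_s(\beta)-\ln(d(s)+1)}{\beta}-\kappa\,d(s)\Big)_+,\qquad U_{i+1}=U_i-\Delta_iu_i.\tag{4}$$
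These are deterministic functions. SL never stores them, and estimates them afresh when needed.

> **Algorithm 3: Selective Lookahead (SL)**
>
> **Value$_i(s)$.** For each $j<i$, estimate $L^j_s(\beta)/\beta$ from $m$ flips at uniform levels in $[0,\beta]$. Substitute the estimate in (4) to get $\hat u_j$. Return $\bar V(s)-\sum_{j<i}\Delta_j\hat u_j$.
>
> **Cost$_i(s,a)$.** Sample successors $s'_1,\dots,s'_m$. Let $z=\mathrm{Value}_i(s)-r(s,a)-\frac1m\sum_l\mathrm{Value}_i(s'_l)$. Return heads with probability $z/\Delta_i$, clipped to $[0,1]$.
>
> **Output.** Take the median of $O(\ln(1/\delta))$ calls to Value$_I(s_1)$ and add $\epsilon B/8$.

**Lemma 5 (Optimism and Progress).** *For $0\le i\le I$: (i) $U_i$ is consistent and $U_i\le\bar V$; (ii) $U_i(s_1)\le U_R(s_1)+2^{-i}B$ for every lookahead tree $R$ with $N_R\le\bar N$ everywhere.*

We can now state the main result. Its full proof, and that of Lemma 5, are in Appendix C.

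**Theorem 6 (Performance of SL).** *Let $\epsilon,\delta\in(0,1/2]$. SL uses only simulator queries, and its expected running time is $(nH/\epsilon)^{O(\log(1/\epsilon))}\ln(1/\delta)$. With probability at least $1-\delta$, its output satisfies the following.*

1. *On any instance,*
$$V^*(s_1)\;\le\;\hat U\;\le\;\inf_{|R|\le5n}U_R(s_1)+\epsilon B.$$
2. *If the instance is a tree and some sound planner certifies $v$ on it with $n$ queries, then $\hat U\le v+\epsilon B$.*

*Proof sketch.* Removing the states with $N_R>\bar N$ from $R$ raises its value by at most $\epsilon B/2$. Lemma 5 then gives the first claim, and Lemma 1 gives the second. Since $\beta$ is logarithmic, Lemma 4 shows that each round multiplies the running time by a polynomial. ∎

**Remark 1 (Unknown Budget).** Soundness does not depend on $n$. One can double $n$ repeatedly, with summable values of $\delta$, and report the smallest output so far.

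**Remark 2 (Estimating the Value).** Suppose an algorithm estimates $V^*(s_1)$ within $\eta$, with probability $5/6$, on every instance. Adding $\eta$ to its output gives a sound planner. If it makes at most $n/6$ queries in expectation on a given tree, it certifies $V^*(s_1)+2\eta$ with $n$ queries. SL then estimates $V^*(s_1)$ within $2\eta+\epsilon B$. Thus SL inherits, up to a polynomial at fixed $\epsilon$, every problem-dependent bound that holds for any such algorithm.

**Remark 3 (Ties).** The comparison must concern upper bounds on the value. Consider a deterministic tree in which $\bar V$ gives no guidance and one hidden leaf attains $\bar V(s_1)$. A planner that tries this leaf first finds a provably optimal path in $H$ queries. No single planner can do so for every position of the leaf. The same exception for ties appears in [8].

## 6 Policies and Merging Paths

### 6.1 The Selective Lookahead Policy

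Let $\tau$ be the first time a trajectory lies outside $R$. Define the *optimistic return* of a policy $\pi$ on $R$ as
$$J_R(\pi)=\mathbb E^\pi\Big[\sum_{t<\tau}r(s_t,a_t)+\bar V(s_\tau)\Big].$$
The lookahead policy of $R$ has optimistic return $U_R(s_1)\ge V^*(s_1)$. One policy nearly reaches $V^*(s_1)$ on all small trees at once. It estimates $L_{s,1}$ and $L_{s,2}$ and acts by a softmin over them. The details and proof are in Appendix D.

**Theorem 7 (Performance of the SL Policy).** *Let $\epsilon\in(0,1/2]$. There is a randomized policy $\pi$, computable from simulator queries in expected time $(nH)^{O(1/\epsilon^2)}$ per step, such that the following holds on every instance and for every $R$ with $|R|\le n$.*

1. *$J_R(\pi)\ge V^*(s_1)-\epsilon H$.*
2. *Let $\gamma\in(0,1]$. If every policy $\pi'$ satisfies $J_R(\pi')+\gamma H\Pr^{\pi'}(\bar V(s_\tau)>0)\le V^*(s_1)+\epsilon H$, then $V^\pi(s_1)\ge V^*(s_1)-3\epsilon H/\gamma$.*

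The condition in the second claim says that leaving $R$ early is visibly suboptimal. In a deterministic problem, it holds for the set of paths whose reward so far plus $\bar V$ exceeds $V^*(s_1)-\gamma H$. Counts of such near-optimal paths govern optimistic planning in deterministic systems [15]. Theorem 7 gives a stochastic counterpart in which the number of chance outcomes plays no role.

### 6.2 MDPs with Merging Paths

The first claim of Theorem 6 holds for all MDPs. The second cannot, for SL or for any other planner (proof in Appendix E).

**Theorem 8 (No Instance Optimality Beyond Trees).** *Let $k\ge1$ and $H=2k(k+2)$. There is a finite family of instances, each with two actions and at most two successors per action, with the following properties.*

1. *On each member, some sound planner certifies $H/4$ with $O(H)$ model queries.*
2. *Every sound planner needs at least $2^{k/2}/3=2^{\Omega(\sqrt H)}$ model queries, on some member, to certify any $v<H/2$.*

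## 7 Discussion and Conclusions

**RTDP vs. Sampling.** Table 1 summarizes the results. Remembering values, as RTDP does, is enough to compete with error-free planners. Sampling can be exponentially faster, and on trees a single planner captures its benefit up to a polynomial. When a competitor can exploit both sampling and merging paths, no single planner keeps up.

| Instances | Competitors | RTDP | Best single planner |
|---|---|---|---|
| All | Error-free | $O(nH/\epsilon)$ | $O(nH/\epsilon)$ (Proposition 2) |
| Trees | Sound | Can be $2^{\Omega(H)}$ | $(nH/\epsilon)^{O(\log(1/\epsilon))}$ (Theorem 6) |
| All | Sound | Can be $2^{\Omega(H)}$ | $2^{\Omega(\sqrt H)}$ needed with $n=O(H)$ (Theorem 8) |

*Table 1: Queries used to certify $v+\epsilon H$ when a competitor certifies $v$ with $n$ queries. The lower bounds hold for a small constant $\epsilon$ and $n$ polynomial in $H$.*

**Conclusions.** At any fixed accuracy, the cost of certifying a value in a stochastic tree is polynomially related to the horizon and the size of the smallest lookahead tree that yields this value. Neither the unknown shape of that tree nor its nested expectations causes an exponential loss.

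The result is not yet a practical algorithm. With our constants, the exponent is several hundred times $\log_2(4/\epsilon)$. We do not know whether it can be made independent of $\epsilon$, or whether the dependence on $n$ can be made nearly linear. It would also be useful to combine selective lookahead with stored values, as $h$-RTDP does for fixed-depth lookahead.

## References

[1] S. Aaronson. Quantum certificate complexity. *Journal of Computer and System Sciences*, 2008.

[2] T. Anantharaman, M. Campbell, and F. Hsu. Singular extensions: Adding selectivity to brute-force searching. *Artificial Intelligence*, 1990.

[3] A. Barto, S. Bradtke, and S. Singh. Learning to act using real-time dynamic programming. *Artificial Intelligence*, 1995.

[4] C. Beck, A. Jentzen, K. Kleinberg, and T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv preprint, 2023.

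[5] L. Buşoniu and R. Munos. Optimistic planning for Markov decision processes. *AISTATS*, 2012.

[6] A. Childs, R. Cleve, E. Deotto, E. Farhi, S. Gutmann, and D. Spielman. Exponential algorithmic speedup by a quantum walk. *STOC*, 2003.

[7] P.-A. Coquelin and R. Munos. Bandit algorithms for tree search. *UAI*, 2007.

[8] R. Dechter and J. Pearl. Generalized best-first search strategies and the optimality of A\*. *Journal of the ACM*, 1985.

[9] Y. Efroni, M. Ghavamzadeh, and S. Mannor. Online planning with lookahead policies. *NeurIPS*, 2020.

[10] Y. Efroni, N. Merlis, M. Ghavamzadeh, and S. Mannor. Tight regret bounds for model-based reinforcement learning with greedy policies. *NeurIPS*, 2019.

[11] D. Goldberg and Y. Chen. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv preprint, 2018.

[12] J.-B. Grill, M. Valko, and R. Munos. Blazing the trails before beating the path: Sample-efficient Monte-Carlo planning. *NeurIPS*, 2016.

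[13] J.-B. Grill, O. Darwiche Domingues, P. Ménard, R. Munos, and M. Valko. Planning in entropy-regularized Markov decision processes and games. *NeurIPS*, 2019.

[14] T. Grossman, I. Komargodski, and M. Naor. Instance complexity and unlabeled certificates in the decision tree model. *ITCS*, 2020.

[15] J.-F. Hren and R. Munos. Optimistic planning of deterministic systems. *EWRL*, 2008.

[16] A. Jonsson, E. Kaufmann, P. Ménard, O. Darwiche Domingues, E. Leurent, and M. Valko. Planning in Markov decision processes with gap-dependent sample complexity. *NeurIPS*, 2020.

[17] M. Keane and G. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 1994.

[18] M. Kearns, Y. Mansour, and A. Ng. Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*, 1999.

[19] M. Kearns, Y. Mansour, and A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.

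[20] L. Kocsis and C. Szepesvári. Bandit based Monte-Carlo planning. *ECML*, 2006.

[21] S. Krone and C. Neuhauser. Ancestral processes with selection. *Theoretical Population Biology*, 1997.

[22] B. Szörényi, G. Kedenburg, and R. Munos. Optimistic planning in Markov decision processes using a generative model. *NeurIPS*, 2014.

## A Sound Planners and RTDP

Both proofs use the same modification. To *fulfil* a pair $(s,a)$ in layer $t\le H$, redirect it to a new deterministic subtree. Give this pair, and every pair in the subtree, the reward $\bar V(s)/(H+1-t)$. On the new states, let $\bar V$ be the exact value. The result is a valid instance in which $V^*(s)=\bar V(s)$. The answers to queries at all other original pairs are unchanged.

**Proof of Lemma 1.** Let $q(s,a)$ be the probability that $(s,a)$ is among the first $n$ queries. Then $\sum_{s,a}q(s,a)\le n$. Call a nonterminal state *covered* if $\min_aq(s,a)\ge w(s)/4$. Let $R$ consist of the covered states whose ancestors are all covered. Then $A\sum_{s\in R}w(s)\le4n$, so $|R|\le5n$ by (1).

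Take a deterministic policy that is greedy for $U_R$ on $R$. Let $F$ be the set of nonterminal states at which it can first leave $R$. It leaves at $s\in F$ with probability $w(s)$, so $\sum_{s\in F}w(s)\le1$. No state of $F$ is covered, so each $s\in F$ has an action $a_s$ with $q(s,a_s)<w(s)/4$.

Fulfil all the pairs $(s,a_s)$. The new instance has optimal value at least $U_R(s_1)$. Couple the runs of the planner on the two instances until one of these pairs is queried. This happens within $n$ queries with probability at most $1/4$. On the new instance, the planner therefore outputs at most $v$ with probability at least $2/3-1/4>1/3$. Soundness gives $v\ge U_R(s_1)$. ∎

**Proof of Proposition 2.** A simulator query can be implemented by a model query, so assume the competitor makes only model queries. There are countably many query sequences. Hence some sequence of length at most $n$ occurs with positive probability together with an output at most $v$.

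Let $Z$ be the set of states at which this sequence queries every action. It has at most $n/A$ elements. Define $U=\bar V$ outside $Z$ and $U=TU$ on $Z$. Fulfil one unqueried action at every nonterminal state outside $Z$. The same run still has positive probability, and the new optimal value is $U(s_1)$. Since the competitor is error-free, $U(s_1)\le v$.

An RTDP update preserves consistency and increases no value. If $s\in Z$ is visited in episode $k$ and the greedy action is $a$, then
$$\bar V^{k-1}(s)-U(s)\le\big(\bar V^{k-1}(s)-\bar V^k(s)\big)+p_{s,a}(\bar V^{k-1}-U).$$
Outside $Z$ we have $\bar V^{k-1}\le U$. Let $Y_k=\sum_{s\in Z}\bar V^k(s)\in[0,nH/A]$, and let $\mathcal F_{k-1}$ be the history before episode $k$. Summing along the episode until it leaves $Z$ gives
$$(\bar V^{k-1}(s_1)-v)_+\le\mathbb E[Y_{k-1}-Y_k\mid\mathcal F_{k-1}].$$
Sum over $k\le K$ and use monotonicity to get $\mathbb E(\bar V^K(s_1)-v)_+\le nH/(AK)$. Take $K=\lceil3n/(A\epsilon)\rceil$ and apply Markov's inequality. Each episode makes $AH$ queries. ∎

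## B The Selective Backup

Let $\rho=2\pi_1\pi_2$, the probability that two independent draws from $\pi$ disagree. Profiles are Lipschitz. Almost everywhere,
$$\dot\Psi_\sigma=\pi_1x_1+\pi_2x_2,\qquad \dot\pi_1=\sigma\pi_1\pi_2(x_1-x_2).\tag{5}$$
The second identity shows that $\ln\rho$ is $1$-Lipschitz. Hence
$$\rho(b)\le e^{\beta-b}\rho(\beta)\qquad\text{for }b\le\beta.\tag{6}$$

**Proof of Lemma 3.** We analyze Pick and then Flip.

*Termination of Pick.* Call an execution of step 2 a *comparison* at level $b$. The recursion tree depends only on the exponential variables. It is a rate-one binary branching process run for time $\beta$, and so is finite almost surely. For $0<b<\beta$, the expected number of comparisons with level in $db$ is $e^{\beta-b}db$. Apart from input flips, the expected work is $O(e^\beta)$.

*Law of Pick.* Let $f(\beta)$ be the probability of returning $1$. Given that $i\ne j$, the index $i$ is uniform. Step 3 then returns $1$ with probability $\frac12(1+\sigma(x_1(b)-x_2(b)))$. For $\beta>0$, it follows that
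$$f(\beta)=\tfrac12e^{-\beta}+\int_0^\beta e^{b-\beta}\big[f+\sigma f(1-f)(x_1-x_2)\big](b)\,db .$$
Thus $f(0)=\frac12$ and $\dot f=\sigma f(1-f)(x_1-x_2)$ almost everywhere. This equation has a unique solution, so $f=\pi_1$ by (5). For $\beta\le0$, both functions equal $\frac12$.

*Cost of Pick.* A comparison at level $b$ causes an input flip with probability $\rho(b)$. By (6), the expected time that Pick$(\beta)$ spends in input flips is at most
$$\int_0^\beta e^{\beta-b}\rho(b)\,Ke^{4b}\,db\le\tfrac12\rho(\beta)Ke^{4\beta}.\tag{7}$$
For $\beta\le0$ there are no input flips, so the final bound also holds.

*Law of Flip.* In the rest of the proof, $\pi_i$ and $\rho$ are evaluated at $\beta'$. Let $z_i=X_i(\beta)-X_i(\beta')\in[0,\frac12]$. The function $G=G_\sigma[X_1,X_2]$ is Lipschitz and vanishes for $\beta\le0$. Differentiating (2) and using (5) gives, almost everywhere,
$$\dot G(\beta)=\sum_i\pi_i^2x_i(\beta)+\sum_i(\pi_i-\pi_i^2)x_i(\beta')+2\sigma\pi_1\pi_2\big(x_1(\beta')-x_2(\beta')\big)(\pi_1z_1-\pi_2z_2).$$
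Since $\pi_i-\pi_i^2=\pi_1\pi_2$, this equals
$$\sum_i\pi_i^2x_i(\beta)+\rho\big[\lambda x_1(\beta')+(1-\lambda)x_2(\beta')\big],\qquad \lambda=\tfrac12+\sigma(\pi_1z_1-\pi_2z_2).$$
In step 2 of Flip, the coin $X_k$ shows heads with probability $2z_k$. Therefore $\Pr(l=1)=\lambda$, and the last display is exactly the probability that Flip$(\beta)$ returns heads. In particular, $G$ is a profile.

*Cost of Flip.* Measure the expected time spent in input flips in units of $Ke^{4\beta}$.

- By (7), the two calls to Pick in step 1 cost at most $\rho e^{-2}$ in total.
- With probability $1-\rho$ they agree, and the final flip costs at most $1$.
- With probability $\rho$ they disagree. The third call to Pick then costs at most $e^{-2}/4$, since $\rho\le\frac12$. The flip at a uniform level costs at most $\frac12$, and the final flip costs at most $e^{-2}$.

The total is at most
$$1-\rho+\rho\big(\tfrac12+\tfrac94e^{-2}\big)\le1.$$
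The remaining work is $O(e^\beta)$, which adds an absolute constant to the price. ∎

**Proof of Lemma 4.** Each step of (3) adds $O(\Gamma)$ to the price, by Lemma 3. Induction from the terminal states gives price $O(D\Gamma)$.

For the inequalities, keep the notation $\pi_i=\pi_i(\beta')$ and $z_i$. We first show that
$$\Psi_\sigma(\beta)-\pi_1\pi_2\le G_\sigma(\beta)\le\Psi_\sigma(\beta).\tag{8}$$
By (2) and (5),
$$\Psi_\sigma(\beta)-G_\sigma(\beta)=\int_{\beta'}^\beta\sum_i\big(\pi_i(b)-\pi_i^2\big)x_i(b)\,db .$$
On this interval the odds change by a factor of at most $e^{1/2}<2$. Hence $\pi_i(b)\ge\pi_i/(2-\pi_i)\ge\pi_i^2$. The integrand therefore lies between $0$ and $1-\pi_1^2-\pi_2^2=2\pi_1\pi_2$. The interval has length $\frac12$, which proves (8).

Next, $\Psi_+(\beta')=X_i(\beta')-\ln2-\ln\pi_i$ for either $i$. Also $(1-\pi_i^2)z_i\le1-\pi_i\le-\ln\pi_i$. Dropping the other summand in (2) gives
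$$G_+(\beta)\ge X_i(\beta)-\ln2.\tag{9}$$

Now fix a level $\beta$ and evaluate all profiles there. Let $M=G_-[L_{s,1},L_{s,2}]$, $\ell=\min_aL_{s,a}$ and $g=|L_{s,1}-L_{s,2}|$. The soft backup of these two inputs is
$$\Psi_-=\ell+\ln2-\ln(1+e^{-g}).$$
Applying the upper bound in (8) twice gives $e^{L_s}\le\frac12+\frac12e^M\le\frac12+e^\ell$.

For the lower bound, (6) shows that the inner backup has
$$\pi_1\pi_2\le\frac{2e^{-g}}{1+e^{-g}}\le2\ln(1+e^{-g}).$$
By (9) and (8),
$$L_s\ge M-\ln2\ge\ell-3\ln(1+e^{-g})\ge\ell-3\ln(1+e^{-g/3})=-3\ln\sum_ae^{-L_{s,a}/3}.\qquad∎$$

## C Performance of Selective Lookahead

Define the residual and the ideal cost of round $i$ by
$$\mathrm{res}_i(s,a)=U_i(s)-r(s,a)-p_{s,a}U_i,\qquad c_i^\circ=\min\{1,\mathrm{res}_i/\Delta_i\}.$$
A mean of $m$ flips has expected absolute error at most $1/\sqrt m$. The map from $L/\beta$ to $u$ in (4) is $1$-Lipschitz, and $\sum_j\Delta_j\le16B$. Hence
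$$\mathbb E|\mathrm{Value}_i(s)-U_i(s)|\le16B/\sqrt m.\tag{10}$$

**Proof of Lemma 5.** Both claims are proved by induction on $i$. We omit the index from $c,c^\circ,L,u,\Delta$ and evaluate $L$ at level $\beta$.

*(i)* The claim holds for $U_0=\bar V$. Assume it for $U_i$ with $i<I$. Then $0\le U_i\le H$ and $\mathrm{res}_i\ge0$. By (10), the variable $z$ in Cost$_i$ satisfies
$$\mathbb E|z-\mathrm{res}_i(s,a)|\le(32B+H)/\sqrt m\le\kappa\epsilon.$$
Since $\Delta\ge\epsilon$ and clipping is $1$-Lipschitz,
$$|c-c^\circ|\le\kappa.\tag{11}$$

We claim that $u(s)\le c^\circ(s,a)+p_{s,a}u$ for every nonterminal $s$ and every $a$. This is clear if $u(s)=0$. Otherwise $e^{L_s}>d+1$, where $d=d(s)\ge1$. Lemma 4 gives
$$e^{L_{s,a}}\ge e^{L_s}-\tfrac12\ge e^{L_s}\frac d{d+1}.$$
Consequently,
$$L_s-\ln(d+1)\le L_{s,a}-\ln d\le\beta c(s,a)+p_{s,a}(L-\ln d).$$
Every successor $s'$ has $d(s')=d-1$. Dividing by $\beta$ and subtracting $\kappa d$ gives $u(s)\le c(s,a)-\kappa+p_{s,a}u$. The claim follows from (11).

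It follows that $\mathrm{res}_{i+1}\ge\mathrm{res}_i-\Delta c^\circ\ge0$. Moreover, $u\ge0$, and $u=0$ at terminal states. This proves (i) for $U_{i+1}$.

*(ii)* We transfer $R$ to the binary tree by adding the inner states of its decisions. Extend $N_R$ by its recursion. This leaves its values at the original states unchanged and preserves $N_R\le\bar N$. Extend $U_R$ by copying, as was done for $\bar V$. Then $TU_R\le U_R$ on $R$, $U_R=\bar V$ outside $R$, and $\bar V\le U_R+B$ everywhere.

We prove that $U_i\le U_R+2^{-i}B$ at all states. The case $i=0$ was just noted. Assume it for $i$, and put
$$f=(U_i-U_R)_+/\Delta\in[0,\tfrac18].$$
By (i), $f=0$ outside $R$. On $R$ we have $U_i(s)-U_R(s)\le\mathrm{res}_i(s,a)+p_{s,a}(U_i-U_R)$. Together with $f\le1$, this gives $f(s)\le c^\circ(s,a)+p_{s,a}f$.

Let $y(s)=\frac78f(s)-\kappa d(s)$, so $y\le\frac18$. For $s\in R$, write $c=c(s,a)$ and use (11) to obtain
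$$c+(1-c)p_{s,a}y\;\ge\;\tfrac78c+p_{s,a}y\;=\;\tfrac78(c+p_{s,a}f)-\kappa(d(s)-1)\;\ge\;y(s).\tag{12}$$

We now show, by induction from the terminal states, that
$$L_s\ge\beta y(s)-3\ln N_R(s).\tag{13}$$
Outside $R$ the right side is nonpositive, so (13) holds. For $s\in R$, combine (3), (12), $\ln N_R\ge0$ and Jensen's inequality:
$$L_{s,a}\ge\beta y(s)-3\,p_{s,a}\ln N_R\ge\beta y(s)-3\ln p_{s,a}N_R .$$
The lower bound of Lemma 4 gives $L_s\ge\beta y(s)-3\ln\sum_ap_{s,a}N_R$. This is (13).

By (4) and (13),
$$f-u\le\frac f8+2\kappa D+\frac{3\ln\bar N+\ln(D+1)}\beta\le\frac1{64}+\frac1{64}+\frac1{32}=\frac1{16}.$$
Therefore $U_{i+1}-U_R\le\Delta(f-u)\le2^{-i-1}B$. ∎

**Proof of Theorem 6.** Let $|R|\le5n$. In the original unrolled MDP, remove from $R$ every state with $N_R(s)>\bar N$, together with its descendants. The resulting tree $R'$ has $N_{R'}\le\bar N$ everywhere.

Follow a policy that is greedy for $U_{R'}$, and let $\tau$ be its exit time from $R'$. Until then, $N_R(s_t)$ is a nonnegative supermartingale. If $s_\tau\in R$, then $N_R(s_\tau)>\bar N$. Hence $\Pr(s_\tau\in R)\le5n/\bar N=\epsilon/2$. The function $\bar V-U_R$ vanishes outside $R$ and is at most $B$ on $R$. Thus
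$$U_{R'}(s_1)-U_R(s_1)\le\mathbb E\big[(\bar V-U_R)(s_\tau)\big]\le\epsilon B/2.$$
Lemma 5 now gives
$$V^*(s_1)\le U_I(s_1)\le U_R(s_1)+\tfrac34\epsilon B.$$
This deterministic inequality holds for all such $R$ simultaneously.

By (10) and Markov's inequality, a call to Value$_I(s_1)$ errs by more than $\epsilon B/8$ with probability at most $1/33$. By Hoeffding's inequality, the median of $O(\ln(1/\delta))$ calls does so with probability at most $\delta$. Outside this event, $U_I(s_1)\le\hat U\le U_I(s_1)+\epsilon B/4$. This proves the first claim, and the second follows from Lemma 1.

It remains to bound the running time. Let $\Gamma_i$ be the supremum over pairs of the expected time of Cost$_i$. By Lemma 4,
$$\Gamma_i\le P\Big(1+\sum_{j<i}\Gamma_j\Big),\qquad P=O(m^2De^{4\beta}).$$
Hence Value$_I$ takes expected time at most $(1+P)^{I+1}$. Finally, $e^{4\beta}=\bar N^{384}(D+1)^{128}$ and $D\le nH$, so $P$ is a fixed polynomial in $nH/\epsilon$. ∎

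## D The Selective Lookahead Policy

We use only round $0$ of SL, with the parameters
$$\alpha=\frac\epsilon4,\quad \Delta=\frac H\alpha,\quad \kappa=\frac{\alpha^2}{6D},\quad \beta=\frac{3\ln n+\ln(D+1)}{\alpha^2},\quad m=\lceil\kappa^{-2}\rceil .$$
At each binary decision, estimate both values $L_{s,a}(\beta)$ from $m$ flips at uniform levels. Denote the estimates by $\hat L_a$, and choose $a$ with probability $\hat\pi_a\propto e^{-\hat L_a/3}$. The resulting policy is $\pi=\mathbb E\hat\pi$. Lemma 4 gives the stated running time.

**Proof of Theorem 7.** Here $c^\circ=\mathrm{res}_0/\Delta$, since $\mathrm{res}_0\le H$. The estimate in Cost$_0$ has expected error at most $H/\sqrt m$, so (11) holds. The rest of the proof of Lemma 5(i) does not depend on the parameter values. Hence $\bar V-\Delta u$ is consistent, and
$$\frac{L_s}\beta\le\frac{\bar V(s)-V^*(s)}\Delta+\frac{\ln(D+1)}\beta+\kappa D\le2\alpha.\tag{14}$$
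By (3), (11) and (14),
$$L_{s,a}/\beta\ge(1-2\alpha)c^\circ(s,a)+p_{s,a}L/\beta-\kappa.\tag{15}$$

Let $\mathrm{Ent}$ denote Shannon entropy. The choice of $\hat\pi$ gives
$$\sum_a\hat\pi_a\hat L_a-3\,\mathrm{Ent}(\hat\pi)=-3\ln\sum_ae^{-\hat L_a/3}.$$
With $\hat\pi$ held fixed, replacing $\hat L_a$ by $L_{s,a}$ changes each side by at most $\max_a|\hat L_a-L_{s,a}|$. This maximum has expectation at most $2\beta\kappa$. Concavity of entropy and Lemma 4 give
$$\sum_a\pi_aL_{s,a}\le L_s+3\,\mathrm{Ent}(\pi)+4\beta\kappa.\tag{16}$$

Transfer $R$ to the binary tree as in Appendix C. On $R$, Jensen's inequality gives $\mathrm{Ent}(\pi)+\sum_a\pi_ap_{s,a}\ln N_R\le\ln N_R(s)$. Let $\Phi=(L+3\ln N_R)/\beta\ge0$. Combining this with (15) and (16),
$$\sum_a\pi_a\big[(1-2\alpha)c^\circ(s,a)+p_{s,a}\Phi\big]\le\Phi(s)+5\kappa\qquad(s\in R).$$

Let $C$ be the expected sum of $c^\circ$ before the exit from $R$. Residuals telescope, so $\Delta C=\bar V(s_1)-J_R(\pi)$. In particular, $C\le\alpha$. Summing the last display and using (14),
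$$(1-2\alpha)C\le\Phi(s_1)+5\kappa D\le\frac{\bar V(s_1)-V^*(s_1)}\Delta+2\alpha^2 .$$
Thus $V^*(s_1)-J_R(\pi)\le4\alpha^2\Delta=\epsilon H$, which is the first claim.

For the second claim, apply its hypothesis to $\pi$. With the first claim, this gives $\Pr^\pi(\bar V(s_\tau)>0)\le2\epsilon/\gamma$. Rewards are nonnegative, so
$$V^\pi(s_1)\ge J_R(\pi)-\mathbb E^\pi\bar V(s_\tau)\ge V^*(s_1)-\epsilon H-2\epsilon H/\gamma.\qquad∎$$

## E MDPs with Merging Paths

The construction glues binary trees along hidden bijections, in the spirit of [6]. There are *junction* states of stages $0,\dots,k$, and $s_1$ is the junction of stage $0$. Each junction of stage less than $k$ has its own $2^k$ successor junctions.

Each of the two actions at such a junction enters a separate complete binary tree of depth $k$. Inside this tree, both actions move to a uniformly random child. At a leaf, both actions move to a successor junction. For each of the two trees, the map from leaves to successor junctions is a bijection.

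The junctions of stage $k$ lie in layer $H/2+1$ and begin deterministic chains. All rewards are zero. We set $\bar V=H/2$ before stage $k$, and $\bar V=0$ from there on. The family contains all choices of the bijections, and all ways of naming the states from a sufficiently large finite set.

**Proof of Theorem 8.** *Claim 1.* Fix a member $\mathcal M$. A *test* draws a uniformly random sequence of successive junctions of $\mathcal M$. Between consecutive junctions there are two routes, one through each tree. The test queries both actions at every state before stage $k$ on these routes, in order of layer, and compares the answers with those of $\mathcal M$.

The planner checks the initial state and runs four independent tests. It outputs $H$ at the first mismatch, and $H/4$ if there is none. It makes $O(H)$ queries and outputs $H/4$ on $\mathcal M$.

To prove soundness, consider any instance $\mathcal M'$ with the same initial state. Call a state of $\mathcal M$ before stage $k$ *altered* if it is absent from $\mathcal M'$ or one of its two answers differs there. Let $q$ be the probability that the routes of a test contain an altered state. Such a test finds a mismatch.

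Under any policy in $\mathcal M$, the sequence of junctions is uniform, and the trajectory up to stage $k$ lies on the routes of this sequence. By coupling, any policy in $\mathcal M'$ meets an altered state with probability at most $q$. If it meets none, it collects no reward and reaches a state with $\bar V=0$. Hence the optimal value of $\mathcal M'$ is at most $qH$.

The output $H/4$ can therefore be wrong only if $q>1/4$. In that case it has probability less than $(3/4)^4<1/3$.

*Claim 2.* Suppose a sound planner certifies a value below $H/2$ on every member with $n<2^{k/2}/3$ queries. Draw the bijections and names uniformly at random. Let $\mathcal M_\emptyset$ be the same construction without the gluing, so that each leaf has its own successor junction, also with random names.

Couple the runs on the random member and on $\mathcal M_\emptyset$. They agree until a newly queried leaf returns a junction already seen through the other tree. Suppose this has not yet happened, and that $j_1$ leaves of the same tree and $j_2$ leaves of the other have been queried. The next new leaf causes a collision with probability
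$$\frac{j_2}{2^k-j_1}\le\frac{j_1+j_2}{2^k}\le\frac n{2^k}.$$
The runs thus differ within $n$ queries with probability at most $n^2/2^k$.

For $\omega\in\{1,2\}^k$, obtain $\mathcal M_\omega$ from $\mathcal M_\emptyset$ as follows. At every final junction reached by the junction actions $\omega$, give the chain reward $1$ at each step and set $\bar V$ to its exact value. This is a valid instance with $V^*(s_1)=H/2$.

A query reveals at most one final junction. Hence, for some $\omega$, the runs on $\mathcal M_\omega$ and $\mathcal M_\emptyset$ differ within $n$ queries with probability at most $n/2^k$. On some naming of $\mathcal M_\omega$, the planner then outputs less than $H/2$ with probability at least
$$\frac23-\frac{n^2+n}{2^k}>\frac13 .$$
This contradicts soundness. ∎
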